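# A Short Proof That the Value of Unilateral Altruism Can Be Arbitrarily Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azad and Musacchio introduced a symmetric load balancing game in which an atomic player can reduce his own equilibrium cost by an arbitrarily large factor by caring about the costs of the others. This factor is the Value of Unilateral Altruism (VoU). We give a short, self-contained proof for every number $n\ge2$ of players. Each player has demand $r$, and each local link has an elbow latency with value $L$ and slope $g$ at load $r$. Every two sources are joined by cross links of constant latency $c$, where $L<c<rg$. When $d=rg-c$ is at least $n^2L$, we show that the VoU is at least $\min(c,d)/(4nL)$. The proof rests on one inequality at the most loaded link and one explicit altruistic equilibrium. For fixed $n,r,L$ and $c\to\infty$, the VoU tends to infinity exactly when $d\to\infty$. This condition is missing from the original statement, but it follows from a monotonicity assumption used in the original proofs.

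## 1. Introduction

In a routing game with atomic players, each of finitely many users splits a demand among several routes and is large enough to affect their latencies [1]. The loss caused by selfish routing is commonly measured by the Price of Anarchy (PoA) [2]. Kameda and Pourtallier [3] showed that atomic users in a completely symmetric system may forward jobs to one another, and that the resulting loss can be unbounded.

Altruism in routing and congestion games has been modelled in several ways, for example in [4, 5]. Azad, Altman and El-Azouzi [6] let a user minimize a weighted average of all the users' costs. They observed numerically that greater cooperation can lower that user's own cost. Azad and Musacchio [7] measured this gain by the VoU. Their main result is that the VoU is unbounded on a family of load balancing networks, both for two users and for $n$ users [7, Propositions 5.1 and 6.1].

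The only earlier proof known to us is the one in [7]. It transforms the network into parallel links, invokes the uniqueness theorem of Orda, Rom and Shimkin [1], and computes best responses, separately for two users and for $n$ users. The appeal to uniqueness is delicate. The elbow latency has a flat part and a kink, and a kink can destroy uniqueness in related games [8, Section 6].

In this work we bypass uniqueness. An inequality at the most loaded link shows directly that every user pays heavily for cross links in every selfish equilibrium. We then exhibit a cheap altruistic equilibrium, in which the altruist minimizes the cost of each other user simultaneously. The argument covers all $n\ge2$ at once and uses only one-sided derivatives of convex functions.

The network, the plan of comparing an expensive selfish equilibrium with a cheap altruistic one, and the two-user altruistic profile all come from [7]. Comparing marginal costs and summing over users is a familiar technique, used in [1, 8].

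Two points in [7] need correction. First, the inequalities displayed there do not alone force the VoU to diverge, and the proofs also use that a certain ratio $\zeta_m$ is decreasing. We prove divergence under a weaker condition and show that this condition is necessary. Second, for $n\ge3$ the altruistic profile proposed in [7] is not an equilibrium. A small exchange of traffic among the selfish users repairs it.

Section 2 sets up the model, and Section 3 illustrates the argument with two users. Sections 4 and 5 treat the selfish and altruistic games, Section 6 derives the main theorem, and Section 7 concludes. The proof of the main theorem uses only Lemmas 1 and 2(a), which are proved in Appendices A and D.

## 2. Basic Definitions and System Model

**Load balancing (LB) network.** There are $n\ge2$ sources and one destination. User $i$ ships a demand $r>0$ from source $i$. A *local link* $l_i$ joins source $i$ to the destination. As in the computations of [7], a *cross link* $l_{ij}$ joins source $i$ to each other source $j$.

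**Latency functions.** Cross links have constant latency $c$. Local links have the elbow latency

$$T(x)=\max\{0,\;g(x-r)+L\},\qquad g=L/\delta,$$

where $L,\delta>0$. Thus $T$ vanishes up to the *knee* $r-\delta$ and has slope $g$ beyond it. Throughout, as in [7], we assume $L<c<rg$. We put

$$d=rg-c>0 .$$

The examples of [7] are sequences of such networks with $n,r,L$ fixed, $\delta_m\downarrow0$ and $c_m\uparrow\infty$. We write the index $m$ only when taking limits.

**User cost.** Let $x^i_j\ge0$ be the flow of user $i$ on $l_j$, so that $\sum_jx^i_j=r$. The load of $l_j$ is $x_j=\sum_ix^i_j$. Put $c_{ii}=0$ and $c_{ij}=c$ for $j\ne i$. If user $i$ uses only the direct routes $l_i$ and $l_{ij}l_j$, his cost is

$$J_i(\mathbf x)=\sum_j x^i_j\,\bigl(c_{ij}+T(x_j)\bigr). \tag{1}$$

Replacing a detour by the direct route to the same local link lowers his cost and changes nobody else's. Hence selfish equilibria contain no detours, and detours can be ignored when testing deviations or bounding costs from below.

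### 2.1. Nash equilibrium

A profile $\mathbf x$ is a *Nash equilibrium* if no user can lower his objective by changing his own flows. It is a *selfish equilibrium* when each user $i$ has objective $J_i$.

With the other users' flows fixed, the $j$th term of (1) is a convex function of $x^i_j\ge0$, being the maximum of a linear function and a convex quadratic. Its left and right derivatives are the marginal costs

$$K^\pm_{ij}=c_{ij}+T(x_j)+x^i_j\,T'_\pm(x_j),\qquad 0\le T'_\pm\le g .$$

We use two standard facts about a selfish user $i$ (compare [8, Lemma 6.1]).

- **(N)** If his strategy is optimal and $x^i_k>0$, then $K^-_{ik}\le K^+_{ij}$ for every $j\ne k$. Otherwise he would gain by moving a little flow from $l_k$ to $l_j$.
- **(S)** If some number $\lambda$ satisfies $K^-_{ij}\le\lambda\le K^+_{ij}$ for every $j$, then his strategy is optimal. Indeed, by convexity a deviation to $(y_j)$ changes his cost by at least $\lambda\sum_j(y_j-x^i_j)=0$.

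**Price of Anarchy.** The PoA is the largest total cost $\sum_iJ_i$ of a selfish equilibrium, divided by the least total cost of any profile.

## 3. Motivating Example

Take two users with $r=1$, $L=0.1$ and $\delta=10^{-3}$, as in [7], so that $g=100$. Let $c=50$.

In a selfish equilibrium, let $y_i$ be the flow that user $i$ sends across. Number the users so that $x_1\ge x_2$, which means that $y_2\ge y_1$. The marginal cost of user 1 is $T(x_1)+100(1-y_1)$ on his own link, and at most $50+T(x_2)+100y_1$ on the other. By (N), $y_1\ge1/4$. So both users send at least $1/4$ across and pay at least $12.5$. We did not have to find the equilibrium to see this.

Now suppose that user 1 cares only about user 2. Let user 1 keep all his traffic on $l_1$, and let user 2 send $\delta$ across, which brings $l_2$ down to the knee. Sending more would only add to the cost of user 2. Taking traffic back would save him $50.3$ per unit at the margin and cost him $99.9$. Any move by user 1 would shift latency onto the link that carries almost all of user 2's traffic. This profile is therefore an equilibrium, and in it user 1 pays only $0.2$.

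## 4. Symmetric Selfish Game

### 4.1. Atomic users

Define the profile $\mathbf x^*$ by

$$x^i_j=\frac{d}{ng}\quad(j\ne i),\qquad x^i_i=\frac{d}{ng}+\frac cg .$$

Each user's flows sum to $r$, and every load equals $r$. Hence

$$J_i(\mathbf x^*)=rL+\frac{n-1}{n}\cdot\frac{cd}{g}. \tag{2}$$

**Lemma 1.** *The profile $\mathbf x^*$ is a selfish equilibrium. In every selfish equilibrium, each user sends at least $d/(2g)$ over cross links, and so pays at least $cd/(2g)$.*

The proof applies (N) at the most loaded link and sums over the users (Appendix A). The same inequality gives the exact PoA, which the main theorem does not need.

**Proposition 1.** *The profile $\mathbf x^*$ is the only selfish equilibrium, and*

$$PoA=1+\frac{n-1}{n}\cdot\frac{cd}{L(c+d)} .$$

*In particular, for fixed $n,r,L$, the PoA tends to infinity when $c_m\to\infty$ and $d_m\to\infty$.*

The proof is in Appendix B. For $n=2$ this recovers Lemma 4.1 and Proposition 4.1 of [7].

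### 4.2. Non-atomic users

If the demand at each source consists of non-atomic users, an equilibrium is a flow that uses only routes of least latency. For completeness we include the following fact, which for two sources is [7, Proposition 4.2].

**Proposition 2.** *With non-atomic users, the PoA of the LB network equals $1$.*

The reason is that nobody crosses to a most loaded link (Appendix C).

## 5. Altruistic Routing Game

Following [6, 7], user 1 is *unilaterally altruistic* with degree of cooperation $\vec\alpha$ if he minimizes the perceived cost

$$\hat J_1=\sum_i\alpha_iJ_i,\qquad \alpha_i\ge0,\quad\sum_i\alpha_i=1,$$

while each user $i\ge2$ minimizes $J_i$. Write $E(\vec\alpha)$ for the set of Nash equilibria of this game, and $E^{SE}$ for the set of selfish equilibria.

**Definition (VoU, [7]).** The Value of Unilateral Altruism of user 1 is the ratio of actual costs

$$VoU(1)=\frac{\inf\{J_1(\mathbf x):\mathbf x\in E^{SE}\}}{\inf\{J_1(\mathbf x):\mathbf x\in E(\vec\alpha)\text{ for some }\vec\alpha\}} .$$

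Consider the following profile $\tilde{\mathbf x}$. User 1 keeps his whole demand on $l_1$. Each user $i\ge2$ plays

$$x^i_1=\delta,\qquad x^i_j=(n+1)\delta\quad(j\ne1,i),\qquad x^i_i=r-(n^2-n-1)\delta . \tag{3}$$

**Lemma 2.** *Let $d\ge n^2L$.*

*(a) If $\alpha_1=0$, then $\tilde{\mathbf x}\in E(\vec\alpha)$. The costs are $J_1(\tilde{\mathbf x})=nrL$ and $J_i(\tilde{\mathbf x})<n^2rL$ for $i\ge2$.*

*(b) If also $c\ge2nL$, the same holds for every $\vec\alpha$ with $\alpha_1\le\alpha_i$ for all $i$.*

The exchanges among the selfish users cancel, so each of their links sits at the knee. A table of three marginal costs then verifies (S) (Appendix D). Part (b) is not needed for the main theorem. For two users it covers the range $\alpha_2\in(1/2,1]$ given in [7].

For $n=2$, the profile (3) is that of [7]. For $n\ge3$, the profile in [7] has no exchanges among the selfish users. A selfish user then has marginal cost $c+(n+1)L$ on $l_1$ but only $c$ on another selfish user's link, which violates (N). The amount $(n+1)\delta$ in (3) closes exactly this gap.

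## 6. VoU for $n$ Players

**Theorem 1.** *Consider the LB network with $n\ge2$ users and $L<c<rg$. If $d=rg-c\ge n^2L$, then*

$$VoU(1)\;\ge\;\frac{cd}{2nL(c+d)}\;\ge\;\frac{\min(c,d)}{4nL}.$$

*Hence, for fixed $n,r,L$, we have $VoU(1)\to\infty$ whenever $c_m\to\infty$ and $d_m\to\infty$.*

**Proof.** The numerator of $VoU(1)$ is at least $cd/(2g)$ by Lemma 1. The denominator is at most $nrL$ by Lemma 2(a). Finally, $rg=c+d\le2\max(c,d)$. $\diamond$

The theorem covers every sequence to which the argument of [7] applies. To show that the selfish cost diverges, that paper uses that $\zeta_m=c_m/(2g_m)$ is decreasing [7, proof of Proposition 4.1]. If $\zeta_m$ is merely nonincreasing, then, since $2\zeta_1<r$,

$$d_m=g_m(r-2\zeta_m)\ge g_m(r-2\zeta_1)\to\infty .$$

This includes the geometric sequences $\delta_m=\delta_1^m$, $c_m=c_1^m$ suggested in [7]. For these, the requirement $c_m\delta_m<rL$ for all $m$ forces $c_1\delta_1\le1$, so $\zeta_m$ is nonincreasing.

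The condition $d_m\to\infty$ cannot be weakened.

**Proposition 3.** *Whenever $L<c<rg$, we have $VoU(1)\le2+4d/L$. Hence, for fixed $n,r,L$ and $c_m\to\infty$, the VoU tends to infinity if and only if $d_m\to\infty$.*

The proof is in Appendix E. For example, take $r=L=1$, $\delta_m=1/(m+2)$ and $c_m=m+1$. This sequence satisfies the inequalities $0<\delta_m<L<c_m<rL/\delta_m$ displayed in [7], yet $d_m=1$ and $VoU(1)\le6$ for all $m$.

## 7. Concluding Remarks and Perspective

In this network the gain from unilateral altruism has two elementary causes. Among selfish users some link always lies on the steep part of the elbow, and this forces everybody to send traffic across. An altruist who accepts the excess load lets every other link rest at the knee, where very little crossing is needed. Neither observation depends on uniqueness of equilibrium. Both use equal demands and the full set of cross links, and we make no claim for other networks.

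## References

[1] A. Orda, R. Rom and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Transactions on Networking*, vol. 1, no. 5, pp. 510–521, 1993.

[2] E. Koutsoupias and C. Papadimitriou, "Worst-case equilibria," in *STACS*, 1999, pp. 404–413.

[3] H. Kameda and O. Pourtallier, "Paradoxes in distributed decisions on optimal load balancing for networks of homogeneous computers," *Journal of the ACM*, vol. 49, no. 3, 2002, doi:10.1145/567112.567113.

[4] P.-A. Chen and D. Kempe, "Altruism, selfishness, and spite in traffic routing," in *ACM Conference on Electronic Commerce*, 2008, pp. 140–149.

[5] M. Hoefer and A. Skopalik, "Altruism in atomic congestion games," arXiv:0807.2011.

[6] A. P. Azad, E. Altman and R. El-Azouzi, "From altruism to non-cooperation in routing games," arXiv:0808.4079.

[7] A. P. Azad and J. Musacchio, "Unilateral altruism in network routing games with atomic players," arXiv:1108.1233, 2011.

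[8] T. Harks and V. Timmermans, "Uniqueness of equilibria in atomic splittable polymatroid congestion games," arXiv:1512.01375.

## Appendix

### A. Proof of Lemma 1

At $\mathbf x^*$ every marginal cost equals $c+L+d/n$, so $\mathbf x^*$ is an equilibrium by (S).

Let $\mathbf x$ be any selfish equilibrium, and let $l_k$ be a most loaded link. Then $x_k\ge r$, so $T'_-(x_k)=g$. Fix $j\ne k$. If $x^i_k>0$, then (N) gives

$$c_{ik}+T(x_k)+g\,x^i_k\;\le\;c_{ij}+T(x_j)+g\,x^i_j .$$

Since $T(x_j)\le T(x_k)$, it follows that

$$x^k_k\le x^k_j+\frac cg,\qquad x^i_k\le x^i_j\quad(i\ne k). \tag{4}$$

Each of these inequalities also holds trivially when its left side is zero. Summing (4) over all users $i\ne j$ gives

$$x_k-x^j_k\;\le\;x_j-x^j_j+\frac cg . \tag{5}$$

As $x_j\le x_k$, this yields $x^j_j\le x^j_k+c/g$.

Together with the first inequality of (4), this shows that every user $i$ has some $h\ne i$ with

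$$x^i_i\;\le\;x^i_h+\frac cg\;\le\;r-x^i_i+\frac cg .$$

Therefore $2(r-x^i_i)\ge r-c/g=d/g$. $\diamond$

### B. Proof of Proposition 1

In a selfish equilibrium, choose distinct links $l_k$ and $l_j$ that are most loaded and least loaded respectively. By Lemma 1, user $j$ uses some link $l_h$ with $h\ne j$. Choose $h=k$ if $x^j_k>0$. Whether or not $x^j_k>0$, we then have $K^-_{jh}\ge c+T(x_j)+gx^j_k$. Also $K^+_{jj}\le T(x_j)+gx^j_j$. So (N) gives

$$x^j_j\ge x^j_k+\frac cg . \tag{6}$$

By (5) and (6), $x_k\le x_j$. Thus every link is both most loaded and least loaded. Now (4) and (6) give $x^j_j=x^j_k+c/g$ for all $j\ne k$. Since each user's flows sum to $r$, the profile is $\mathbf x^*$.

The function $xT(x)$ is convex for $x\ge0$, and the loads sum to $nr$. Hence every profile has total cost at least $nrL$, and purely local routing attains this value. Dividing (2) by $rL$ gives the formula for the PoA. $\diamond$

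### C. Proof of Proposition 2

Purely local routing is an equilibrium. In any equilibrium, let $l_k$ be a most loaded link. From a source $i\ne k$, a route through $l_k$ has latency at least $c+T(x_k)>T(x_i)$, so it is unused. Hence $x_k\le r$, and all loads equal $r$. Every link is then most loaded, so no cross link is used. The total cost is $nrL$, which is optimal by Appendix B. $\diamond$

### D. Proof of Lemma 2

**(a)** Put $\lambda=c+(n+1)L$. The flows in (3) sum to $r$, and for $i\ge2$ the hypothesis $d\ge n^2L$ gives

$$g\,x^i_i=c+d-(n^2-n-1)L\;\ge\;\lambda .$$

In particular $x^i_i>\delta$, so the profile is feasible. The link $l_1$ has load $r+(n-1)\delta$ and latency $nL$. Every other local link has load $r-\delta$ and latency $0$. Hence $J_1=nrL$. For $i\ge2$, the inequalities $L<c$ and $c\delta<rL$ give

$$J_i=nL\delta+(n^2-n-1)c\delta<n^2rL .$$

**The selfish users.** The marginal costs of a user $i\ge2$ are as follows.

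| link | $K^-$ | $K^+$ |
|---|---|---|
| $l_1$ | $\lambda$ | $\lambda$ |
| $l_j$ with $j\ne1,i$ | $c$ | $\lambda$ |
| $l_i$ | $0$ | $g\,x^i_i\ge\lambda$ |

By (S), his strategy is optimal.

**The altruist.** Whatever user 1 does, the loads sum to $nr$, so

$$\sum_jT(x_j)\;\ge\;\sum_j\bigl(g(x_j-r)+L\bigr)=nL .$$

Each user $i\ge2$ has at least $\delta$ on every local link. He therefore pays at least $nL\delta$ on local links, and this is exactly what he pays on them at $\tilde{\mathbf x}$. His cross-link cost does not depend on user 1. So the strategy of user 1 minimizes every $J_i$ with $i\ge2$, and hence minimizes $\hat J_1$ when $\alpha_1=0$.

**(b)** The total cost is $\sum_jx_jT(x_j)+c\sum_i(r-x^i_i)$. By convexity, removing flow of user 1 from $l_1$ lowers it by at most

$$nL+g\bigl(r+(n-1)\delta\bigr)=rg+(2n-1)L$$

per unit. Placing that flow on other links raises it by at least $c+g(r-\delta)=c+rg-L$ per unit. When $c\ge2nL$, the strategy of user 1 therefore minimizes the total cost as well. So it minimizes

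$$\hat J_1=\alpha_1\sum_iJ_i+\sum_{i\ge2}(\alpha_i-\alpha_1)J_i ,$$

in which all coefficients are nonnegative. $\diamond$

### E. Proof of Proposition 3

Every profile has $J_1\ge c\delta/2$. This is clear if user 1 sends at least $\delta/2$ across. Otherwise $x_1>r-\delta/2$, so $T(x_1)>L/2$. As $c>L$, each unit of his traffic then pays at least $L/2$, and $J_1\ge rL/2>c\delta/2$.

Using the selfish equilibrium $\mathbf x^*$ and its cost (2), we obtain

$$VoU(1)\;\le\;\frac{rL+cd/g}{c\delta/2}\;=\;2+\frac{2d}{c}+\frac{2d}{L}\;\le\;2+\frac{4d}{L}.$$

So $VoU(1)\to\infty$ forces $d_m\to\infty$. The converse is Theorem 1. $\diamond$
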